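# Tight Regret Bounds for Hierarchical Inference with Known or Rarely Repeated Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hierarchical Inference (HI), an edge device classifies each sample with a small model and uses the confidence score to decide whether to pay for offloading. Moothedath, Champati and Gross learn the offloading threshold online. For $n$ samples whose distinct scores are at least $\lambda$ apart, their regret is $O(\sqrt{n\ln(1/\lambda)})$ with full feedback. It is $O(n^{2/3}\ln^{1/3}(1/\lambda))$ with no-local feedback, where only offloaded samples are checked. We determine how far these bounds can be improved. If no score occurs more than $m$ times, the minimax regret in both settings is
$$\Theta\Big(\min\Big\{n,\sqrt{n\ln\big(em\lceil1/\lambda\rceil/n\big)}\Big\}\Big).$$
If the multiset of scores is known, it is $\Theta(\sqrt n)$. The main difficulty is to remove the logarithm under no-local feedback, where known methods give $O(\sqrt{n\ln n})$. Our algorithm relies on the sequence being fixed in advance, and it has to. We give one known score sequence on which labels that react to the device force regret $\Omega(\sqrt{n\ln n})$.

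## I. Introduction

An Edge Device (ED) can host only a small classifier, which errs more often than a large model on a server. HI uses both. The ED runs its own model on every sample, reads a confidence score, and offloads the sample if the score is below a threshold.

Moothedath, Champati and Gross [1] posed the choice of this threshold as an online problem on an arbitrary sequence. Their bounds depend on the smallest gap $\lambda$ between distinct scores, for which they suggest the approximation $1/(n+1)$. For scores known in advance, they obtain regret $O(\sqrt{n\ln n})$ with full feedback. They also carry over an $\Omega(\sqrt{n\ln n})$ lower bound from experts with general losses.

The HI loss is not a general loss, because neighbouring thresholds disagree on few samples. With full feedback, chaining exploits this. With no-local feedback, the ED must pay to look at each region of scores. Searching at any one resolution costs about $\sqrt n$, and there are logarithmically many resolutions. We ask whether these costs must accumulate. Our results are as follows.

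- We prove a lower bound in terms of $n$, $\lambda$ and the largest multiplicity $m$. It holds even with full feedback (Theorem 1).
- We match it under no-local feedback with a self-financing algorithm, HIL-S (Theorem 2). This is the main result. It gives regret $O(\sqrt n)$ for known scores, and also for distinct scores with $\lambda=1/(n+1)$. The $\Omega(\sqrt{n\ln n})$ bound therefore does not hold for the HI loss in these cases, even with the weaker feedback.
- We show that $\Omega(\sqrt{n\ln n})$ does hold for known scores under no-local feedback if the labels may react to the ED (Theorem 3).

Section II reviews earlier work, and Sections III and IV give the model and tools. Sections V and VI treat the two feedback settings. Section VII discusses implementation, and Section VIII concludes. The longer proofs are in the appendices.

## II. Related Work

***Hierarchical Inference:*** Al-Atat et al. [2] obtain regret $O(n^{2/3}N^{1/3})$ for $N$ distinct scores. Chattopadhyay et al. [3] obtain logarithmic instance-dependent regret when labels are stochastic and accuracy increases with the score. We make neither assumption.

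***Apple Tasting:*** No-local feedback is the apple tasting feedback of Helmbold, Littlestone and Long [4]. For $N$ experts, regret $O(\sqrt{n\ln N})$ follows from Exp4 [5], [6] or from Raman et al. [7]. This already improves [1] to $O(\sqrt{n\ln(1/\lambda)})$, and it gives $O(\sqrt{n\ln n})$ for known scores. These are the best earlier bounds we know. In particular, the case $m=n$ of Theorem 2 is not new.

***Known and Smoothed Instances:*** On a known score sequence, thresholds are static experts. With full feedback and symmetric costs, their minimax regret is a Rademacher average of order $\sqrt n$ [8]. A bound on multiplicities plays a role similar to smoothness in [9]. Chaining under one-sided feedback is studied in [10], with logarithmic factors in the bounds.

***Techniques:*** Lemma 2 is the comparison probing argument of Cesa-Bianchi et al. [11], who use it for two-action apple tasting with switching costs. Zhang [12] pays for more aggressive learning out of accumulated credit, as our followers do. Our bettors use the multiplicative update of [13]. Theorem 1 adapts the tree argument of [14], and Theorem 3 uses the change-point model of [15]. The new ingredients are a rule that lets all resolutions share one probing budget, and a deadline argument that combines gains spread thinly across resolutions.

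## III. System Model and Problem Statement

### System Costs and Feedback Settings

In round $t=1,\dots,n$, the ED sees a score $p_t\in(0,1)$. It then offloads ($A_t=1$) or accepts ($A_t=0$), using any randomised rule. The label $Y_t\in\{0,1\}$ equals $1$ if the local inference is wrong. Offloading costs a known constant $\beta\in(0,1)$, and accepting costs $Y_t$.

With *full feedback*, $Y_t$ is revealed after every round. With *no-local feedback*, it is revealed only if $A_t=1$.

### Problem Statement

A threshold $\theta\in[0,1]$ offloads exactly when $p_t<\theta$. Define the *gain* from offloading as $g_t=Y_t-\beta$. Round $t$ costs $Y_t-A_tg_t$, so the regret is
$$R_n=\mathbb E\Big[\max_\theta\sum_{t:\,p_t<\theta}g_t-\sum_tA_tg_t\Big].$$
As in [1], the sequence $(p_t,Y_t)$ is arbitrary but fixed before play. Only Theorem 3 departs from this. The ED knows $n$ and has one of two kinds of side information.

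- **(S) Separated scores.** Distinct scores differ by at least $\lambda$, and each occurs at most $m\le n$ times. We put $U=m\lceil1/\lambda\rceil$. Such sequences exist only if $U\ge n$, which we assume.
- **(K) Known scores.** The multiset of scores is known, but their order need not be. We put $U=n$.

We seek the smallest worst-case regret in each case.

## IV. Background and Preliminary Analysis

*Learning Problems:* Give offloading the reward $Y_t$ and accepting the reward $\beta$. The regret is unchanged, and the ED always sees the reward of its own action. HI is thus a two-armed bandit with expert advice. With $N$ experts and a fixed sequence of at most $n$ rounds, Exp4 has expected regret at most $2\sqrt{n\ln N}$ [6, Theorem 18.1].

We also use Freedman's inequality [16]. Suppose a martingale starts at $0$, has increments bounded by $c$, and has total conditional variance at most $V$. Then it ever reaches $-a$ with probability at most $\exp(-a^2/(2V+2ca))$.

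*Preliminary Analysis:* A *stream* is a fixed sequence $(z_t,g_t)$ with distinct *ranks* $z_t\in\{1,\dots,U\}$. For a set $Z$ of ranks, write
$$G(Z;s,t)=\sum_{s<u\le t,\ z_u\in Z}g_u,$$
and write $G(Z)$ for the sum over the whole stream. A *prefix* is a possibly empty initial segment of the ranks.

**Lemma 1.** *Under (S) or (K), the ED can assign distinct ranks online so that each threshold offloads exactly the rounds whose ranks lie in some prefix.*

*Proof.* Consider the $j$-th occurrence of a score $p$. Under (K), give it rank $j$ plus the number of scores smaller than $p$. Under (S), give it rank $m(\lceil p/\lambda\rceil-1)+j$. Distinct scores have distinct values of $\lceil p/\lambda\rceil$, so both rules preserve the order. ∎

Consider a stream of at most $M$ rounds, and put $S=\sqrt M$. Cut time into windows of $\lceil S\rceil$ rounds. In each window, independently *mark* one uniformly random position. At most $2S$ rounds are marked, and every fixed set $Q$ of rounds satisfies
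$$\mathbb P(Q\text{ contains no mark})\le e^{-|Q|/(2S)}.\tag{1}$$

A *prober* is an agent that is given some of the rounds. It keeps an account, initially $0$. When given a marked round, it first receives one unit. It offloads a given round if and only if its account is at least $1$, and then adds $g_t$ to the account. The account is never negative.

**Lemma 2.** *Let $W>0$, and let some consecutive rounds of a prober have total gain $G$. At least $G-W$ of these rounds, determined by their gains alone, have the following property. If one of them is marked, the account is at least $W$ after the last of the rounds.*

*Proof.* Let $0=G_0,G_1,\dots,G_N=G$ be the partial sums. For each integer $j\in[0,G-W]$, let $s-1$ be the last index with $G_{s-1}\le j$. Then $G_{s-1}\le j<G_s\le G_{s-1}+1$, so different $j$ give different $s$.

If round $s$ is marked, then after each round $u\ge s$ the account is at least $1+G_u-G_{s-1}\ge1$. The prober therefore keeps offloading, and it ends with at least $G-j\ge W$. ∎

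We call these rounds *good*.

## V. Full Feedback

The following lower bound allows full feedback, so it applies to both settings.

**Theorem 1.** *For every $\beta$ there is $c_\beta>0$ such that, under (S) or (K), every algorithm has*
$$R_n\ge c_\beta\min\big\{n,\sqrt{n\ln(eU/n)}\big\}$$
*on some sequence. Under (K), this holds for every prescribed sequence of scores.*

*Proof.* See Appendix A. ∎

## VI. No-Local Feedback

We now describe HIL-S. Let $M$ be $n$ rounded up to a power of two, and round $U$ up in the same way. Put
$$S=\sqrt M,\qquad L=\lceil\log_2S\rceil,\qquad h=h_0+100\log_2(U/M),$$
where the integer $h_0$ is a large absolute constant.

For $0\le k\le L$, cut the ranks into consecutive intervals of size $M_k=M2^{-k}$. These are the *nodes* of level $k$. The *ancestors* of a rank or node are all the nodes that contain it. The nodes of level $\min\{h,L\}$ are called *blocks*.

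HIL-S has two stages. The *fine stage* sees every round first and works separately in each block. The rounds it does not offload are *residual* and go to the *coarse stage*. The coarse stage runs Exp4, with one expert for each prefix made of whole blocks. The fine stage ignores everything that the coarse stage does or sees.

The fine stage makes recursive calls to a variant $\mathcal A_M$, defined for $U=M$. This variant has the same fine stage. Its coarse stage consists of one prober per block, with a separate, independent set of marks. It does not need to know the length of its stream.

### The Fine Stage

If $L\le h$, the fine stage never offloads. Otherwise, it uses the parameters in Table I for $h\le k\le L$.

**Table I. Parameters at level $k$.**

| Lane probability | Initial account | Scout bid | Betting rate | Target |
|---|---|---|---|---|
| $\alpha_k=2^{-0.01k}$ | $w_k=S2^{-1.01k}$ | $r_k=2^{-1.1k}$ | $\eta_k=2^{0.06k}/S$ | $W_k=25S2^{-0.4k}$ |

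Each node of level $k\in[h,L]$ has the following agents, each with its own account.

- A *scout*, if $k\le4L/5$. It starts with $w_k$ and is *open* until its account falls below $1$.
- A *bettor*, which starts with $w_k$.
- Two probers, called the *cell prober* and the *node prober*. All probers of the fine stage share one set of marks.
- A *follower*, which is dormant until launched. It then runs a fresh copy of $\mathcal A_{M_k}$ on the ranks of the node and adds that copy's gain to its account.

**Algorithm 1. Round $t$ of the fine stage.**

1. If the follower of the block containing $z_t$ has been launched, give it the round and skip the remaining steps.
2. Let $i$ be the smallest level at which an ancestor of $z_t$ has an open scout, and put $j_t=\lfloor5i/4\rfloor$. If there is no such level, put $j_t=L$.
3. Collect bids from the ancestors of $z_t$. An open scout of level $k$ bids $r_k$. An unretired bettor of level $k>j_t$ bids $\eta_k$ times its account. Let $b_t$ be the total bid.
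4. Draw one *lane*, independently of everything else.
   - With probability $1/4$, use the *pool*. It offloads with probability $4b_t$ and, if it does, divides $g_t$ among the bidders in proportion to their bids.
   - With probability $1/4$, give the round to the cell prober of the level-$j_t$ ancestor.
   - For each $k\in(h,L]$, with probability $\alpha_k$, give it to the node prober of the level-$k$ ancestor.
   - For each $k\in(h,L]$, with probability $\alpha_k$, give it to the follower of the level-$k$ ancestor.
   - With the remaining probability, or if the chosen agent is dormant or retired, do not offload.
5. Any level-$k$ agent other than a scout *retires* once its account reaches $W_k$. On retiring, it launches every dormant follower at an ancestor of level $l\ge\max\{h,4k/5-1\}$, and transfers $5\sqrt{M_l}$ to each.

A prefix meets its last block in at most one maximal node per level, plus at most $S$ further ranks. Funding full-rate probers at every level would cost about $LS$. The rule for $j_t$ instead offers each round to a single cell prober, at a total cost of about $S$.

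The other agents cover the rounds for which $j_t$ is the wrong level. If $j_t<k$, a coarse scout samples the level-$k$ node often enough for its bettor to learn cheaply. If $j_t>5k/4$, the node's own scout has closed. The node then probably has a large deficit, and its node prober will notice a recovery. A single success at a deep level earns little, so the followers reinvest it in successively larger nodes.

The analysis is an induction on $M$ for two properties of $\mathcal A_M$. Here $\Gamma$ is its total gain and $C=2^{h_0+4}$.

- **(P1)** Its running gain is never below $-5\sqrt M$.
- **(P2)** For every stream, prefix $P$ and $\Lambda>0$, we have $\mathbb P\big(G(P)-\Gamma\ge\Lambda\sqrt M\big)\le C^2/\Lambda^2$.

Fix a prefix $P$. Let $z^*$ be its largest rank, or $1$ if it is empty, and let $J$ be the block containing $z^*$. Let $X$ be $G(P\cap J)$ minus the gain of the fine stage in $J$.

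**Lemma 3.** *Suppose (P1) and (P2) hold for all powers of two smaller than $M$. For every $U\ge M$ and every stream of at most $M$ rounds:*

*(a) the running gain of the fine stage on any set of blocks is at least $-3S$;*

*(b) $\mathbb P(X\ge\Lambda S)\le(2^{14}+C^2/8)/\Lambda^2$ for all $\Lambda>0$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Under (S) or (K), with no-local feedback, HIL-S has*
$$R_n=O\big(\sqrt{n\ln(eU/n)}\big)$$
*on every sequence. The implied constant is absolute.*

*Proof.* See Appendix C. ∎

Since $R_n\le n$ always, Theorems 1 and 2 determine the minimax regret.

**Corollary 1.** *For fixed $\beta$ and either feedback setting, the minimax regret is $\Theta(\sqrt n)$ under (K). Under (S), it is*
$$\Theta\Big(\min\Big\{n,\sqrt{n\ln\big(em\lceil1/\lambda\rceil/n\big)}\Big\}\Big).$$

Whether a round is good depends on later gains, so our use of (1) requires the sequence to be fixed. No algorithm can avoid this requirement. We say that the labels *react* if $Y_t$ may depend on $A_1,\dots,A_{t-1}$.

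**Theorem 3.** *Let $p_t=1-t/(n+1)$ be known in advance. For fixed $\beta$, there is a reacting label process on which every algorithm with no-local feedback has $R_n=\Omega(\sqrt{n\ln n})$.*

*Proof.* See Appendix D. ∎

**Remarks:**

1. The sequence in Theorem 3 satisfies (K). It also satisfies (S) with $m=1$ and $\lambda=1/(n+1)$.
2. HIL-S uses the freedom to decide after seeing $p_t$. Its decision need not be monotone in $p_t$.

## VII. Algorithm Implementation and Computational Complexity

Agents can be created on first use. A round visits $O(\log n)$ ancestors and makes at most one recursive call, and the recursion has depth $O(\log n)$. Under (K), the number of blocks is bounded, so HIL-S needs $O(\log^2n)$ arithmetic operations per round. Under (S), the cost of Exp4 on the blocks must be added.

The constant $2^{h_0}$ is very large. HIL-S establishes the optimal rate, and we do not propose it for deployment.

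## VIII. Conclusion

We determined the minimax regret of HI threshold learning, up to constants depending on $\beta$, for every separation and multiplicity. On a fixed sequence, the absence of local feedback costs only a constant factor, and known scores give regret $\Theta(\sqrt n)$. Reacting labels bring the logarithm back. It remains open to attain the optimal rate with moderate constants, or with a threshold chosen before the score is seen.

## Appendix A. Proof of Theorem 1

Draw the labels independently from $\mathrm{Bernoulli}(\beta)$. Each score below depends only on earlier labels, so every algorithm has expected gain $0$. The sequence is independent of the algorithm's randomness, so it suffices to bound the average regret.

Put $v=\beta(1-\beta)$. A sum $\Sigma$ of $\ell$ gains has $\mathbb E\Sigma=0$, $\mathbb E\Sigma^2=\ell v$ and $\mathbb E\Sigma^4\le3\ell^2$. Hölder's inequality gives
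$$\mathbb E\Sigma^+=\tfrac12\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{2(\mathbb E\Sigma^4)^{1/2}}\ge v^{3/2}\sqrt{\ell/12}.\tag{2}$$
Under (K), take $\ell=n$ and compare with the thresholds $0$ and $1$.

Under (S), fix $\lceil1/\lambda\rceil$ scores in $(0,1)$, spaced $\lambda$ apart. Put
$$D=\min\big\{n,\max\{1,\lfloor\log_2(U/(2n))\rfloor\}\big\}.$$
Since $\lceil n/m\rceil\le\min\{2n/m,\lceil1/\lambda\rceil\}$, we can form $2^D-1$ disjoint groups of $\lceil n/m\rceil$ consecutive scores. Arrange the groups as a complete binary search tree.

Split time into $D$ phases, each of length at least $n/(2D)$, and start at the root. In each phase, use scores from the current group, each at most $m$ times. Then move to the right child if the phase has positive total gain, and to the left child otherwise.

Some threshold offloads exactly the positive phases. By (2), its expected gain is at least $v^{3/2}\sqrt{nD/24}$. Finally, $D=\Omega(\min\{n,\ln(eU/n)\})$. ∎

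## Appendix B. Proof of Lemma 3

If $L\le h$, the fine stage has gain $0$ and $X\le M_L\le S$, so both claims hold. Assume $L>h$. We use $2^L\le2S$, $L\le S$ and $M_L\le S$.

Several numerical inequalities below hold because $k\ge h_0$ and $h_0$ is large. The required size of $h_0$ does not depend on $M$, $U$, $C$ or $\Lambda$. In particular, we take $\sum_{k\ge h_0}\alpha_k\le1/16$.

**Step 1: Accounts stay nonnegative.** The lane probabilities sum to less than $1$. Also $b_t\le\sum_{k\ge h}(r_k+\eta_kW_k)\le1/4$, so the pool is well defined. Let $O_t$ indicate that the pool offloads. Given the past, $O_t=1$ with probability $b_t$.

Suppose a level-$k$ bettor bids. Then $j_t<k\le L$, so a scout of level less than $4k/5$ is open and bids too. Hence
$$b_t\ge2^{-0.88k},\qquad \eta_k/b_t\le2^{0.94k}/S\le2^{1-0.06k}\le\tfrac12.\tag{3}$$
The bettor's account is multiplied by $1+\eta_kO_tg_t/b_t\ge1/2$.

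Scouts and probers act only with an account of at least $1$, and they lose at most $1$ in a round. Followers stay nonnegative by (P1). A retiring agent can afford its transfers, because
$$\sum_{l\ge4k/5-1}5S2^{-l/2}\le25S2^{-0.4k}=W_k.$$

Transfers stay within a block. The marks supply at most $2S$ in total. The initial accounts total at most
$$2\sum_{k\ge h}\frac UM2^kw_k=2S\sum_{k\ge h_0}\alpha_k\le S.$$
In any set of blocks, the sum of the accounts equals the money supplied plus the gain. This proves (a).

**Step 2: Deadlines.** For $h\le k\le L$, let $J_k$ be the level-$k$ ancestor of $z^*$, so that $J_h=J$. Let $\tau_k\in\{1,2,\dots,\infty\}$ be the round at whose end the follower of $J_k$ is launched. Steps 2–6 prove the following claim.

*Claim. If a fixed time $d$ satisfies $G(P\cap J;0,d)\ge y=\Lambda S$, then*
$$\mathbb P(\tau_h>d)\le(2^{10}+2^{-8}C^2)/\Lambda^2.\tag{4}$$

We may assume $\Lambda\ge32$. We may also omit step 1 of Algorithm 1 in block $J$, since this does not change $\tau_h$. The scouts, the bettors and the levels $j_t$ in $J$ then depend only on the stream, the lanes and the pool's randomness. In particular, they are independent of the marks.

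For $k>h$, let $I_k$ be the left sibling of $J_k$ if $J_k$ is a right child, and let $I_k$ be empty otherwise. Then $P\cap J_{k-1}$ is the disjoint union of $I_k$ and $P\cap J_k$. Put $y_k=\alpha_ky$, so that
$$\sum_ky_k\le y/16,\qquad W_k\le\alpha_ky_k/4.\tag{5}$$

Set $d_h=d$. For $k>h$, let $d_k$ be the smallest integer $s\in[0,d_{k-1}]$ with $G(P\cap J_k;s,d_{k-1})<y_k+1$. These deadlines are deterministic. By minimality and $|g_t|\le1$,
$$G(P\cap J_k;s,d_{k-1})\ge y_k\qquad\text{for }1\le s\le d_k.\tag{6}$$
With $G_k=G(I_k;0,d_{k-1})$, we have
$$G(P\cap J_{k-1};0,d_{k-1})\le G_k+G(P\cap J_k;0,d_k)+y_k+1.$$
Summing over $k$ gives $y\le\sum_kG_k+M_L+y/16+L$, and $M_L+L\le2S\le y/16$. So the deterministic set $\mathcal K=\{k:G_k\ge y_k\}$ satisfies
$$\sum_{k\in\mathcal K}G_k\ge13y/16.\tag{7}$$

Let $E$ be the event that $\tau_k>d_k$ for all $k\in[h,L]$. For $k>h$, let
$$E_k=\{\tau_k\le d_k,\ \tau_{k-1}>d_{k-1}\}.$$
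Then $\{\tau_h>d\}\subseteq E\cup\bigcup_{k>h}E_k$.

**Step 3: Followers.** Condition on the history up to $\tau_k=s\le d_k$. The later lanes are independent of this history. Consider the rounds of $J_k$ in $(s,d_{k-1}]$ that fall in its follower's lane.

By (6) and Chebyshev's inequality, $P$ gains at least $\alpha_ky_k/2$ on these rounds, except with probability $4M_k/(\alpha_ky_k)^2$. On $E_k$, the follower has not retired by $d_{k-1}$, since retiring would force $\tau_{k-1}\le d_{k-1}$. Its gain is therefore below $W_k$. By (5), its regret is then at least $\alpha_ky_k/4$.

Given the lanes, the follower's stream is fixed, so (P2) applies. Thus
$$\mathbb P(E_k)\le\frac{(4+16C^2)M_k}{(\alpha_ky_k)^2}\le\frac{20C^2\,2^{-0.96k}}{\Lambda^2}.$$
These probabilities sum to at most $2^{-8}C^2/\Lambda^2$.

It remains to bound $\mathbb P(E)$. The launching rule gives the following fact.

(∗) *On $E$, no agent at a node inside $I_k$ of level $j\in[k,5k/4]$ retires by time $d_{k-1}$.*

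Indeed, $J_{k-1}$ is an ancestor of such a node, and $k-1\ge\max\{h,4j/5-1\}$.

**Step 4: Bettors.** Fix $k\in\mathcal K$. Let $B_k$ be the total gain of the rounds $t\le d_{k-1}$ with $z_t\in I_k$ and $j_t<k$. The bettor of $I_k$ bids in these rounds until it retires. Let $w$ denote its current account.

For $|\xi|\le1/2$, we have $1/(1+\xi)\le1-\xi+2\xi^2$. Apply this with $\xi=\eta_kO_tg_t/b_t$. It shows that
$$\frac{w_k}{w}\exp\Big(\eta_k\sum g_t-2\eta_k^2\sum\frac1{b_t}\Big)$$
is a supermartingale starting at $1$, where the sums run over the bettor's rounds so far. By (3),
$$\eta_k^2\sum1/b_t\le\eta_k^2M_k2^{0.88k}=1.$$
On $E$, fact (∗) gives $w<W_k$ at time $d_{k-1}$. Markov's inequality now yields
$$\mathbb P(E,\ B_k\ge y_k)\le25\cdot2^{0.61k}\exp\big(2-\Lambda2^{0.05k}\big).$$
These probabilities sum to at most $\Lambda^{-2}$.

**Step 5: Scouts and node probers.** Fix $k\in\mathcal K$ with $k\le4L/5$. Let $F_k$ be the event that the scout of $I_k$ closes by time $d_{k-1}$. Put
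$$\rho=\max_{0\le s\le d_{k-1}}G(I_k;s,d_{k-1}),\qquad u=\alpha_k\rho/S,\qquad u_0=2^{0.08k}/4.$$
Since $\rho\ge G_k\ge y_k$, we have $u\ge\Lambda2^{-0.02k}$. We distinguish two deterministic cases.

*Case $u>u_0$.* Consider a time interval attaining $\rho$. By Hoeffding's inequality, the rounds of $I_k$ in its node prober's lane have gain at least $\alpha_k\rho/2$ on this interval, except with probability $\exp(-u^22^k/2)\le e^{-u}$.

By (5) and Lemma 2, at least $\alpha_k\rho/4=uS/4$ of these rounds are then good for $W=W_k$. On $E$, none of them is marked, by (∗). Hence (1) gives $\mathbb P(E)\le2e^{-u/8}$.

*Case $u\le u_0$.* Here $r_k\rho\le w_k/4$. Since $G_k>0$, we have $G(I_k;0,t)\ge-\rho$ for all $t\le d_{k-1}$. Also $w_k\ge2^{0.24k-1}\ge4$, because $k\le4L/5$.

While the scout is open, its increment in a round of $I_k$ is $r_kO_tg_t/b_t$. This has conditional mean $r_kg_t$, absolute value at most $1$, and conditional second moment at most $r_k$. Its account is therefore $w_k+r_kG(I_k;0,t)$ plus a martingale. The martingale has increments bounded by $2$ and total conditional variance at most $M_kr_k=w_k^22^{-0.08k}$.

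The scout can close only if this martingale reaches $-w_k/2$. Freedman's inequality gives
$$\mathbb P(F_k)\le\exp\Big(-\frac1{8\cdot2^{-0.08k}+8/w_k}\Big)\le\exp(-2^{0.08k}/16)\le e^{-u_0/8}.$$

In both cases, using $\max\{u,u_0\}\ge\sqrt{uu_0}$,
$$\mathbb P(E\cap F_k)\le2e^{-\max\{u,u_0\}/8}\le2\exp\big(-\sqrt\Lambda\,2^{0.03k}/16\big).$$
These probabilities sum to at most $\Lambda^{-2}$.

**Step 6: Cell probers.** Define
$$Q=\bigcup_{k\in\mathcal K}\{t\le d_{k-1}:\ z_t\in I_k,\ k\le j_t\le5k/4\}.$$
Suppose $E$ holds and none of the events bounded in Steps 4 and 5 occurs. For $k\in\mathcal K$, every round of $I_k$ up to $d_{k-1}$ has $j_t\le5k/4$. This is because either the scout of $I_k$ is open or $L<5k/4$. By (5) and (7),
$$\sum_{t\in Q}g_t=\sum_{k\in\mathcal K}(G_k-B_k)\ge3y/4.$$

Let $\chi_t$ indicate that round $t$ falls in the cell probers' lane. Membership in $Q$ is decided before the lane is drawn. So $\sum_{t\in Q}(\chi_t-1/4)g_t$ is a martingale sum with variance at most $S^2$. Outside an event of probability $256/\Lambda^2$, it is at least $-y/16$. We then have
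$$\sum_{t\in Q}\chi_tg_t\ge y/8.\tag{8}$$

The rounds in (8) are exactly the rounds, up to the respective deadlines, of the cell probers covered by (∗) for $k\in\mathcal K$. The targets of these probers total at most
$$\sum_{k>h}\ \sum_{k\le j\le5k/4}2^{j-k}W_j\le75S\sum_{k>h}2^{-k/4}\le S\le y/16.$$
Apply Lemma 2 to each of them. Under (8), they have at least $y/16$ good rounds altogether.

This set of good rounds is independent of the marks. On $E$, it contains no mark, by (∗). Using (1) and collecting the bounds,
$$\mathbb P(E)\le258/\Lambda^2+e^{-\Lambda/32}\le2^{10}/\Lambda^2.$$
Together with Step 3, this proves (4).

**Step 7: Regret in the block.** Return to the unmodified algorithm. Let $X_1$ be the gain of $P\cap J$ up to $\tau_h$, or up to the end of the stream if $\tau_h=\infty$. Let $X_2$ be the regret of the block's follower against $P$ after $\tau_h$, or $0$ if it is never launched. By (a),
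$$X\le X_1+X_2+3S.$$

For (b), we may assume $\Lambda\ge8$. Then $X\ge\Lambda S$ implies $X_1\ge\Lambda S/4+1$ or $X_2\ge\Lambda S/4$.

The first event forces $\tau_h>d$, where $d$ is the first time with $G(P\cap J;0,d)\ge\Lambda S/4$. This time is deterministic, so (4) applies. The second event is bounded by (P2), conditionally on $\tau_h$. Therefore
$$\mathbb P(X\ge\Lambda S)\le\frac{16\,(2^{10}+2^{-8}C^2+2^{-h}C^2)}{\Lambda^2}\le\frac{2^{14}+C^2/8}{\Lambda^2}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Fix a prefix $P$. Let $Z$ be the total gain of the residual rounds in the blocks below $J$, minus the total gain of the coarse stage.

In a block below $J$, the gain of $P$ is the gain of the fine stage plus that of the residual rounds. In the blocks above $J$, the gain of $P$ is zero. Whenever Lemma 3(a) applies, the total gain $\Gamma$ of both stages therefore satisfies
$$G(P)-\Gamma\le Z+X+3S.\tag{9}$$

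**Step 1: Properties (P1) and (P2) hold for all $M$.** Assume they hold for smaller powers of two, so that Lemma 3 applies. For $M=1$, this assumption is vacuous. The coarse probers of $\mathcal A_M$ receive at most $2S$ units. Together with Lemma 3(a), this gives (P1).

For a block $I$, let $Z_I$ be the positive part of its residual gain minus the final account of its coarse prober. Given the run of the fine stage, the residual rounds are fixed. Lemma 2 and (1) give $\mathbb P(Z_I>x)\le e^{-x/(2S)}$, and so $\|Z_I\|_2\le3S$.

There are at most $2^{h_0}$ blocks, and $Z\le2S+\sum_IZ_I$. Hence
$$\|(Z+3S)^+\|_2\le(5+3\cdot2^{h_0})S\le CS/4.$$
By (9), Lemma 3(b) and Markov's inequality,
$$\mathbb P\big(G(P)-\Gamma\ge\Lambda S\big)\le\frac{4\,(2^{14}+C^2/8+C^2/16)}{\Lambda^2}\le\frac{C^2}{\Lambda^2}.$$
This is (P2).

**Step 2: HIL-S.** Lemma 3 now holds unconditionally. The sequence is fixed, so by Lemma 1 an optimal threshold corresponds to a fixed prefix $P$. Integrating Lemma 3(b) gives $\mathbb EX=O(\sqrt n)$.

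The number of experts in the coarse stage is
$$N\le1+(U/M)2^h=1+2^{h_0}(U/M)^{101}.$$
Conditionally on the fine stage, Exp4 faces a fixed sequence, so $\mathbb EZ\le2\sqrt{n\ln N}$. Rounding changed $n$ and $U$ by factors of at most two. Taking expectations in (9) completes the proof. ∎

## Appendix D. Proof of Theorem 3

Put $\sigma=\min\{\beta,1-\beta\}$, $\delta=1/(8n)$ and $\eta=\sqrt{(\ln n)/n}$, and assume $n$ is large.

A hidden state starts at $s_0=0$. In each round it moves from $0$ to $1$ with probability $\delta$, and it never moves back. Since the scores decrease, some threshold offloads exactly the rounds with $s_t=1$.

Let $\mathcal F_t$ contain the algorithm's random seed and the labels revealed up to round $t$. Put
$$\pi_t=\mathbb P(s_t=1\mid\mathcal F_{t-1}),\qquad\pi_t'=\mathbb P(s_t=1\mid\mathcal F_t).$$
Then $\pi_t=\pi_{t-1}'+\delta(1-\pi_{t-1}')$. Call round $t$ *live* if $\pi_1,\dots,\pi_t\le1/4$.

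Set $a_t=(\sigma/2)\min\{1,\eta/\pi_t\}$ in live rounds, and $a_t=0$ otherwise. Draw
$$Y_t\sim\mathrm{Bernoulli}\big(\beta+(2s_t-1)a_t\big).$$
Bayes' rule computes $\pi_t$ from the earlier decisions and revealed labels. So this is a valid reacting process.

The sequence $\pi_t$ is a submartingale with $\mathbb E\pi_n\le1/8$. By Doob's inequality, all rounds are live with probability at least $1/2$. Let $N_0$ and $N_1$ be the expected numbers of live rounds with $\pi_t<\eta$ and $\pi_t\ge\eta$, respectively. Then $N_0+N_1\ge n/2$.

Put $V=\mathbb E\sum_tA_ta_t$. Comparing with the threshold that follows $s_t$ gives
$$R_n\ge\mathbb E\sum_t\big(\pi_ta_t+A_ta_t(1-2\pi_t)\big)\ge\frac{\sigma\eta}2N_1+\frac V2.\tag{10}$$

Let $H$ be the binary entropy in nats. In a live round, concavity gives
$$H(\pi_t)-H(\pi_{t-1}')\ge\delta(1-\pi_{t-1}')\ln\frac{1-\pi_t}{\pi_t}\ge\frac\delta2\ln\frac1{2\eta}\cdot\mathbf 1\{\pi_t<\eta\}.$$

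The expected entropy lost by observing $Y_t$ is its conditional mutual information with $s_t$. Comparing both label distributions with $\mathrm{Bernoulli}(\beta-a_t)$ bounds this by
$$\pi_t\,\mathrm{KL}(\beta+a_t\,\|\,\beta-a_t)\le\frac{4\pi_ta_t^2}{(\beta-a_t)(1-\beta+a_t)}\le\frac{16\pi_ta_t^2}\sigma\le8\eta a_t.$$
No entropy is lost when $A_t=0$. Summing over the live rounds and using $0\le H\le\ln2$, we obtain
$$\frac\delta2N_0\ln\frac1{2\eta}\le\ln2+8\eta V.$$

If $N_1\ge n/4$, then (10) gives $R_n\ge(\sigma/8)\sqrt{n\ln n}$. Otherwise $N_0\ge n/4$, and
$$R_n\ge\frac V2\ge\frac1{16\eta}\Big(\frac1{64}\ln\frac1{2\eta}-\ln2\Big)=\Omega(\sqrt{n\ln n}).\qquad∎$$
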